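# With Many Safe Sets, Beating the Union Bound by a Power of the Horizon Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conservatism needed to solve safe reinforcement learning problems efficiently. An agent must remain in each of $m$ safe sets for $T$ steps, with probability at least $1-\delta_i$ for the $i$-th set. Paternain, Calvo-Fullana, Chamon and Ribeiro make this problem tractable with a union bound, at the price of competing only with policies whose risks are smaller by a factor $T+1$. We show that when $m$ is part of the input, this price is essentially unavoidable in the worst case, even for a known finite Markov Decision Process (MDP).

(i) For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish MDPs in which a deterministic stationary policy has all risks at most $T^{-1+\varepsilon}$ from MDPs in which every policy has average risk at least $1-\varepsilon$.

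(ii) On inputs of length $n$, any integer factor $\alpha$ is attainable in time $n^{O(\lceil T/\alpha\rceil)}$, and by a primal-dual method in time $2^{O(m/\alpha)}n^{O(1)}$.

(iii) Under the randomized Exponential Time Hypothesis, both exponents are optimal up to constants: the first for fixed $T,\alpha$ with $T/\alpha$ large, and the second for nondecreasing, efficiently computable $\alpha(m)=o(m/\log m)$.

The proof of (i) does not use the PCP theorem. It also shows that the minimum weight of a satisfying assignment of a monotone circuit with $m$ inputs is NP-hard to approximate within $m^{1-\varepsilon}$.

## I. Introduction

A controller for a physical system usually has many separate hazards to avoid. A power network has a limit on every line, and a robot shares its space with many obstacles. Each hazard has its own tolerance, which must hold over the whole mission.

### A. Safe reinforcement learning and the union bound

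Paternain, Calvo-Fullana, Chamon and Ribeiro [1] model such requirements with one chance constraint on the entire trajectory for each of $m$ safe sets. They then replace the probability of ever leaving a set by the expected time spent outside it. The resulting problem can be solved by primal-dual methods, and its solutions are safe. However, it is only guaranteed to be feasible if some policy is $T+1$ times safer than required. They leave open how much this relaxation loses.

Later work has sought to avoid the loss. Chen, Subramanian and Paternain [2] differentiate the probability itself, and bound the loss in terms of a Lagrange multiplier. For one safe set, a single bit of memory gives an exact dynamic program [3]. Other objectives and infinite horizons are treated in [4], [5]. With $m$ sets, exact methods keep one bit per set and take time exponential in $m$ [6]. Meanwhile, the tightening by $T+1$ still appears in recent work on robots [7].

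This leaves a wide range between an efficient method that loses a factor $T+1$ and an exponential method that loses nothing. To our knowledge, no earlier result excluded a polynomial-time method that loses only $\sqrt T$.

We prove that no polynomial-time method loses only $T^{1-\varepsilon}$, or only $m^{1-\varepsilon}$, unless P = NP (Section IV). The reduction is built from a repeated test that we call an audit (Section III). We then give algorithms that trade running time for conservatism (Section V). Under the randomized Exponential Time Hypothesis, their exponents have the right order (Section VI).

### B. Related hardness results and techniques

Deciding many probabilistic requirements exactly is PSPACE-hard [8], but that result gives no large multiplicative gap. Minimizing the number of unsafe sets visited is related to labeled path problems [9] and to the minimum monotone satisfying assignment problem [10].

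For the latter, the best NP-hardness factor that we know is $2^{\log^{1-o(1)}n}$ [11], which is smaller than every power of $n$. Polynomial factors were known for a variant in which the circuit need not be built from monotone gates [12], and under a conjecture on planted dense subgraphs [13]. Marx [14] used hashing inside monotone circuits to prove parameterized inapproximability.

Several of our ingredients are borrowed. The audit of Section IV stores hashes on a binary tree, as Merkle does [15], and identifies strings by classical polynomial fingerprints. Lemma 2 is the folded Reed–Solomon argument of [16], [17]. Dispersers are used to enlarge gaps in [12]. The audit of Section VI adapts the Ligero protocol [18], with the codes used in [19]. Section V uses approximate separation as in [20]. The main new step is to use a fresh fingerprint to tie together separate hash checks at every level of the tree, so that the whole test needs only polynomially many states.

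## II. Problem Formulation

Consider a finite MDP with state space $\mathcal S$, state-dependent action sets, and rational transition probabilities, initial distribution and rewards. We are also given a horizon $T\ge1$ in unary, safe sets $\mathcal S_1,\dots,\mathcal S_m\subset\mathcal S$, and tolerances $\delta_1,\dots,\delta_m$. We write $n$ for the length of the input and call $\mathcal S\setminus\mathcal S_i$ the $i$-th unsafe set.

Policies may be randomized and history-dependent unless stated otherwise. The value and the risks of a policy $\pi$ are

$$V(\pi)=\mathbb E^\pi\sum_{t=0}^T r(s_t,a_t),\qquad q_i(\pi)=\mathbb P^\pi(s_t\notin\mathcal S_i\text{ for some }t\le T).$$

The finite-horizon problem of [1], taken over all policies, is

$$P^\star=\max_\pi V(\pi)\quad\text{s.t.}\quad q_i(\pi)\le\delta_i,\quad i=1,\dots,m.\tag{1}$$

The relaxation in [1] replaces $q_i$ by the middle term of

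$$q_i(\pi)\le\sum_{t=0}^T\mathbb P^\pi(s_t\notin\mathcal S_i)\le(T+1)\,q_i(\pi).\tag{2}$$

For a finite MDP this gives a linear program [21]. The two inequalities in (2) yield the two claims of [1, Theorem 1]. We use those claims as the standard for an arbitrary method.

**Definition 1.** An algorithm is *$\alpha$-conservative* if, given an instance of (1) and a target $V_0$, it behaves as follows.

(i) It answers "feasible" only if some policy has $V\ge V_0$ and $q_i\le\delta_i$ for all $i$.

(ii) It answers "feasible" whenever some policy has $V\ge V_0$ and $q_i\le\delta_i/\alpha$ for all $i$.

Thus the relaxation of [1] is $(T+1)$-conservative and runs in polynomial time.

**Remark 1.** Definition 1 supplies the model and asks only for a decision. Our lower bounds therefore do not come from exploration, estimation, or the cost of writing down a policy.

**Remark 2.** For continuing tasks with discount factor $\gamma$, [1, Theorem 2] assumes a policy that is safe for all time and guarantees safety up to time $T$. It loses the factor $\gamma^{-T}/(1-\gamma)\ge T+1$. Theorem 1 below covers this setting too, because its safe policy is safe for all time.

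## III. Auditing a Policy

A second visit to an unsafe set adds no risk. A policy can therefore have low risk because it keeps returning to the same few unsafe sets. We will build MDPs in which doing so requires a solution to a hard problem.

**Definition 2.** An *audit* of length $\ell$ with label set $\mathcal C$ is a finite MDP with a fixed initial state, in which every run reaches a terminal state within $\ell$ steps. The terminal states are *accept*, *reject*, and the labels $c\in\mathcal C$.

(i) The audit is *$K$-complete* if some deterministic stationary policy never reaches reject and can reach at most $K$ different labels.

(ii) The audit is *$(L,\beta)$-sound* if, for every $\mathcal D\subset\mathcal C$ with $|\mathcal D|<L$, every policy reaches reject or a label outside $\mathcal D$ with probability at least $\beta$.

Repeating an audit turns these properties into bounds on risk.

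**Lemma 1.** Take an audit of length $\ell$ with $n_0$ states, and a map $\Gamma:\mathcal C\times\{1,\dots,d\}\to\mathbb Z_m$. In time polynomial in $m$ and the size of these data, one can build an MDP with $m(n_0+m)$ states and $m$ disjoint unsafe sets that has the following properties.

(i) If the audit is $K$-complete, some deterministic stationary policy visits each unsafe set with probability at most $Kd/m$ over the infinite horizon.

(ii) Suppose the audit is $(L,\beta)$-sound, and every set of $L$ labels has at least $M$ distinct images under $\Gamma$, where $M<m$. Let $\eta\in(0,1)$ and $\beta'=\beta\min\{1/d,\,1-M/m\}$. If

$$T\ge(\ell+2)\left\lceil \frac{M}{\eta\beta'}\right\rceil,$$

then every policy satisfies $\sum_iq_i(\pi)\ge(1-\eta)M$.

*Proof.* See Appendix A. ∎

Our reductions start from 1-in-3 satisfiability, which is NP-complete [22]. An instance, which we call a *system*, has unknowns $z_0,\dots,z_{N-1}\in\{0,1\}$ and equations $e(z)=1$. Each $e(z)$ is a sum of three unknowns, with repetitions allowed. By adding unused unknowns, we may assume that $N$ is large and that there are at most $N$ equations. A 0/1 vector satisfies an equation over the integers exactly when it does so in a field of odd characteristic.

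## IV. The Union Bound Is (Almost) Optimal

We need an audit that is $K$-complete when the system is solvable and $(L,\beta)$-sound otherwise, with $L$ an arbitrarily large power of $K$ and of $1/\beta$. Its state has only $O(\log N)$ bits, so it cannot hold a candidate solution. Section IV-A shows that a small set of labels singles out only polynomially many candidates. Section IV-B identifies one of them by a short fingerprint.

### A. Few labels determine few candidates

Fix an integer $b\ge3$. Throughout this section, constants in $O(\cdot)$ may depend on $b$ and $\varepsilon$. Let $p$ be a prime in $[N^b,2N^b]$, and let $\zeta$ generate $\mathbb F_p^\times$. Set

$$\mathcal C=\mathbb F_p^b,\qquad m=p^b,\qquad L=\left\lfloor \frac p{2Nb}\right\rfloor^b.$$

Then

$$m\ge N^{b^2},\qquad m/L=O(N^b).\tag{3}$$

For $z\in\{0,1\}^N$, let $f_z(Y)=\sum_i z_iY^i$. For $y\in\mathbb F_p$, define the hash

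$$h_y(z)=\big(f_z(y),f_z(\zeta y),\dots,f_z(\zeta^{b-1}y)\big)\in\mathcal C.$$

Call $z$ *popular* for $\mathcal D\subset\mathcal C$ if $h_y(z)\in\mathcal D$ for at least $p/2$ values of $y$.

**Lemma 2** (after [16], [17])**.** If $|\mathcal D|<L$, then fewer than $m$ vectors are popular for $\mathcal D$.

*Proof.* See Appendix B. ∎

### B. An audit on a tree

Assume that $N$ is a power of two. Arrange the dyadic intervals of $\{0,\dots,N-1\}$ as a binary tree. Write $z|_I$ for the vector that agrees with $z$ on $I$ and is zero elsewhere.

Let $p'$ be a prime in $[16Nm^4,32Nm^4]$. For $\xi\in\mathbb F_{p'}$, the *fingerprint* of $z$ is

$$\phi_\xi(z)=\sum_i z_i\xi^i\in\mathbb F_{p'}.$$

A *test* is either a hash $h_y$ or the map $z\mapsto(e(z),0,\dots,0)\in\mathcal C$ for an equation $e$. Tests and fingerprints are additive on vectors with disjoint supports.

A *claim* is a tuple $(I,\phi,h,v)$ consisting of an interval, a fingerprint value, a test, and an element of $\mathcal C$. A 0/1 vector $z$ *matches* the claim if it is supported in $I$ and satisfies $\phi_\xi(z)=\phi$ and $h(z)=v$.

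The audit proceeds as follows. All draws are uniform and independent, and the agent observes their outcomes.

1. **Start.** The environment draws $\xi$, which stays in the state. The agent chooses $\phi$. The environment then draws an equation. The first claim consists of the root, $\phi$, the test of that equation, and $(1,0,\dots,0)$.

2. **Claim $(I,\phi,h,v)$.** If $I$ is a leaf, the audit accepts when one of the two 0/1 vectors supported in $I$ matches, and rejects otherwise. If $I$ is internal, then with probability $1/2$ the claim goes to step 4. Otherwise, the environment draws $y\in\mathbb F_p$ and the audit goes to step 3.

3. **Query.** The agent chooses $v'\in\mathcal C$. With probability $1/2$, the audit ends at the label $v'$. Otherwise, the claim $(I,\phi,h_y,v')$ goes to step 4.

4. **Split $(I,\phi,h,v)$.** Let $I_0,I_1$ be the children of $I$. The agent chooses $(\phi_0,v_0)$. The environment draws one of the claims
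$$(I_0,\phi_0,h,v_0),\qquad (I_1,\phi-\phi_0,h,v-v_0),$$
and the audit returns to step 2.

The length is at most $3\log_2N+3$. There are $O(p'^2Npm)=O(N^3pm^9)$ states, and at most $p'm$ actions per state. All of these numbers are polynomial in $N$. Hence the audit, including the primes and $\zeta$, can be constructed in deterministic polynomial time.

**Lemma 3.** If the system is solvable, this audit is $Np$-complete. Otherwise, it is $(L,1/(2N^5))$-sound.

*Proof.* Let $z$ be a solution. The agent chooses $\phi_\xi(z)$ in step 1, $h_y(z|_I)$ in step 3, and $(\phi_\xi(z|_{I_0}),h(z|_{I_0}))$ in step 4. This policy is deterministic and stationary. Every claim that it reaches is matched by $z|_I$, so it is never rejected. It can reach only the labels $h_y(z|_I)$ with $I$ internal, and there are at most $Np$ of these.

Now suppose the system has no solution, and fix $\mathcal D$ with $|\mathcal D|<L$. Say that the agent is *caught* if it reaches reject or a label outside $\mathcal D$.

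Let $\mathcal Z$ consist of the popular vectors, the zero vector and the unit vectors. Lemma 2 gives $|\mathcal Z|\le2m$. Let $\mathcal Z_2\supset\mathcal Z$ be the set of sums of two members of $\mathcal Z$ with disjoint supports. Then $|\mathcal Z_2|\le4m^2$.

Two distinct 0/1 vectors have equal fingerprints for fewer than $N$ values of $\xi$. Hence $\phi_\xi$ is injective on $\mathcal Z_2$ for all but at most $8Nm^4\le p'/2$ values of $\xi$. Fix a value for which it is injective.

Call a claim *false* if no member of $\mathcal Z$ matches it. We prove the following statement by induction on $j$.

> From step 2 with a false claim at height $j$, every policy is caught with probability at least $16^{-j}$.

At a leaf, both candidate vectors belong to $\mathcal Z$, so a false claim is rejected.

At an internal node, call a claim *divisible* if it is matched by some $z^0+z^1$, where $z^0,z^1\in\mathcal Z$ are supported in $I_0,I_1$ respectively. Suppose a claim that is not divisible enters step 4. By additivity, at least one of the two resulting claims is false, whatever the agent chooses. A false claim at height $j-1$ then follows with probability at least $1/2$.

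Consider a false claim $(I,\phi,h,v)$ at height $j\ge1$. If it is not divisible, it enters step 4 directly with probability $1/2$. The agent is therefore caught with probability at least $\frac14 16^{-(j-1)}$.

If it is divisible, let $z=z^0+z^1$ match it. By injectivity, $z$ is the only member of $\mathcal Z_2$ with fingerprint $\phi$. Since the claim is false, $z\notin\mathcal Z$, so $z$ is not popular. Thus, with probability at least $1/4$, the audit enters step 3 with $h_y(z)\notin\mathcal D$. The agent then has two options.

- If it chooses $v'=h_y(z)$, it is caught at once with probability $1/2$.
- If it chooses $v'\ne h_y(z)$, the claim $(I,\phi,h_y,v')$ is not divisible, because only $z$ has the required fingerprint. A false claim at height $j-1$ follows with probability at least $1/4$.

In either case, the agent is caught with overall probability at least $\frac14\cdot\frac14\cdot16^{-(j-1)}$. This completes the induction.

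It remains to consider step 1. At most one member of $\mathcal Z$ has the fingerprint chosen by the agent, and that member violates some equation. The equation is drawn after the fingerprint is chosen, so the first claim is false with probability at least $1/N$. The root has height $\log_2N$. Including the draw of $\xi$, the agent is caught with probability at least $\frac12\cdot\frac1N\cdot N^{-4}$. ∎

### C. Back to safe policies

We can now state the main result.

**Theorem 1.** Fix $\varepsilon\in(0,1/2)$. Consider instances with $m$ disjoint unsafe sets, at most $m^{11}$ states, and $m\le T\le m^{1+\varepsilon}$. It is NP-hard to distinguish the following cases.

(i) Some deterministic stationary policy satisfies
$$\mathbb P^\pi(s_t\in\mathcal S_i\text{ for all }t\ge0)\ge1-T^{-1+\varepsilon}\qquad\text{for every }i.$$

(ii) Every randomized history-dependent policy satisfies
$$\frac1m\sum_{i=1}^m q_i(\pi)\ge1-\varepsilon.$$

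*Proof.* Choose $b$ with $\varepsilon b^2>7b+7$, put $\eta=\varepsilon/3$, and build the audit of Section IV-B. Identify $\mathcal C$ with $\mathbb Z_m$ arbitrarily.

We first construct $\Gamma$. For all large $m$, one can construct in deterministic polynomial time a 32-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most 16 [23]. Let $j$ be the least integer with $4^{-j}<\eta L/m$. Let $\Gamma(c,\cdot)$ list the endpoints of the $d=32^j$ walks of length $j$ from $c$. By (3),

$$d\le\left(\frac{4m}{\eta L}\right)^3=O(N^{3b}).$$

If no such walk joins two vertex sets $A$ and $B$, the expander mixing lemma gives $|A||B|\le4^{-j}m^2$. Hence every set of $L$ labels has at least $M=\lfloor(1-\eta)m\rfloor$ images.

Apply Lemma 1 with $K=Np$, $\beta=1/(2N^5)$ and

$$T=(\ell+2)\left\lceil\frac{md}{\eta^2\beta}\right\rceil=O(mN^{3b+6}).$$

This horizon is long enough for Lemma 1(ii), because $\beta'\ge\beta\eta/d$. For large $N$, we have $m\le T\le m^{1+\varepsilon}$ by (3). The number of states is $O(N^3pm^{10})\le m^{11}$.

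Suppose the system is solvable. Lemmas 3 and 1 give a deterministic stationary policy whose infinite-horizon risks are at most $Kd/m$. For large $N$,

$$T\cdot\frac{Kd}{m}=O(N^{7b+7})\le m^\varepsilon\le T^\varepsilon,$$

so case (i) holds.

Suppose the system is not solvable. By the same lemmas, every policy has average risk at least $(1-\eta)M/m\ge1-3\eta$ for large $N$. This is case (ii). ∎

Case (i) uses only deterministic stationary policies, while case (ii) excludes all policies. The theorem therefore holds for every class in between, including the stochastic kernels of [1]. Since case (ii) concerns the average risk, it also shows that the Lagrangian of (1) is hard to optimize even when all multipliers are equal.

The next result gives the consequences for relaxations and for learning. Its second claim is a worst-case answer to the question about the optimality gap raised in [1, Section IV].

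**Corollary 1.** Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, and let all tolerances equal $\delta$.

(i) Unless P = NP, no polynomial-time algorithm is $T^{1-\varepsilon}$-conservative or $m^{1-\varepsilon}$-conservative, even when all rewards are zero.

(ii) Unless P = NP, every polynomial-time computable lower bound on $P^\star$ is at most $2\delta$ on some instances with $P^\star=1$. This holds even if returns lie in $[0,1]$ and a policy with zero risk is given.

(iii) Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds a feasible policy, executable in polynomial time, whenever some policy has all risks at most $\delta/T^{1-\varepsilon}$.

*Proof.* Use the instances of Theorem 1 with parameter $\varepsilon/4$. For large $T$, the risks in case (i) are at most $\delta/T^{1-\varepsilon}\le\delta/m^{1-\varepsilon}$. In case (ii), the average risk is at least $3/4$. This proves the first claim.

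For the second claim, add an initial step with two actions. One leads to a safe absorbing state and earns nothing. The other earns 1 and enters the constructed MDP, where all rewards are zero. Then $P^\star=1$ in case (i). In case (ii), a feasible policy enters with probability at most $4\delta/3$. A lower bound that exceeded $2\delta$ whenever $P^\star=1$ would thus distinguish the cases.

For the third claim, run the algorithm and its policy under their polynomial time limits, using a default action whenever no valid action is produced. Estimate the average risk by simulation. This distinguishes an average of at most $1/2$ from an average of at least $3/4$. ∎

The audit also has a consequence outside control. Here a monotone circuit has only AND and OR gates, and the weight of an assignment is its number of ones.

**Corollary 2.** Fix $\varepsilon\in(0,1/2)$. Given a monotone circuit with $m$ inputs and size $m^{O(1)}$, it is NP-hard to distinguish whether some satisfying assignment has weight at most $m^\varepsilon$, or every satisfying assignment has weight at least $m^{1-\varepsilon}$.

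*Proof.* The audit of Section IV-B is acyclic. Replace each nonterminal state by an OR, over its actions, of the AND of their possible successors. Replace accept by 1, reject by 0, and each label by an input. Constants can be propagated away.

The indicator of $\mathcal D$ satisfies this circuit exactly when some policy surely ends in accept or in $\mathcal D$. By Lemma 3, a solvable system gives a satisfying assignment of weight at most $Np$, and an unsolvable one gives none of weight below $L$. With $b$ as in Theorem 1 and $N$ large, (3) gives $Np\le m^\varepsilon$ and $L\ge m^{1-\varepsilon}$. ∎

Unlike the bounds in [10], [11], Corollary 2 is not claimed for formulas.

## V. Primal-Dual Algorithm

We now show how additional time reduces conservatism. For $\lambda\in\mathbb R^m_+$ and $W\subset\{1,\dots,m\}$, write $\lambda(W)=\sum_{i\in W}\lambda_i$. If $W$ indexes the unsafe sets visited by a trajectory, then

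$$\sum_i\lambda_iq_i(\pi)=\mathbb E^\pi\lambda(W).$$

Tracking $W$ takes $m$ bits. The following lemma approximates this penalty with fewer bits, by letting the memory depend on the multipliers.

**Lemma 4.** For every rational $\lambda\ge0$ and integer $\alpha\ge1$, there is a function $F_\lambda$ such that

$$\lambda(W)\le F_\lambda(W)\le\alpha\lambda(W)\qquad\text{for all }W.$$

It depends on $W$ only through a summary that takes $O(m^22^{4m/\alpha})$ values. Evaluating $F_\lambda$, and updating the summary when elements are added to $W$, take polynomial time.

*Proof.* See Appendix C. ∎

**Theorem 2.** For every integer $\alpha\ge1$, there are $\alpha$-conservative algorithms with running times

$$\text{(i) }\ n^{O(\lceil T/\alpha\rceil)},\qquad\qquad\text{(ii) }\ 2^{O(m/\alpha)}n^{O(1)}.$$

Whenever they answer "feasible", they return a policy with $V\ge V_0$ and $q_i\le\delta_i$ for all $i$.

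*Proof.* The first algorithm is a block version of (2). Divide $\{0,\dots,T\}$ into at most $\alpha$ intervals, each of length at most $\lceil(T+1)/\alpha\rceil$. Let $\tilde q_i$ be the expected number of intervals in which the $i$-th unsafe set is visited. Then $q_i\le\tilde q_i\le\alpha q_i$.

Augment the state with the list of states seen in the current interval. Each $\tilde q_i$ becomes an expected cumulative cost. The constraints $V\ge V_0$ and $\tilde q_i\le\delta_i$ then form a linear program in occupation measures [21], of size $n^{O(\lceil T/\alpha\rceil)}$. This proves (i).

For the second algorithm, let $(\mu,\lambda)\ge0$ and define the Lagrangian

$$\mathcal L(\pi,\mu,\lambda)=\mu\big(V(\pi)-V_0\big)-\sum_i\lambda_i\big(q_i(\pi)-\delta_i\big).$$

The primal step finds a deterministic policy $\hat\pi$ that maximizes $\mu V(\pi)-\mathbb E^\pi F_\lambda(W)$ over all policies. By Lemma 4, dynamic programming on time, state and summary does this within the stated time. One more bit of state suffices to evaluate each $q_i(\hat\pi)$ exactly.

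Suppose some policy $\pi^\circ$ satisfies the hypothesis of Definition 1(ii). Then

$$\begin{aligned}\mu V(\hat\pi)-\lambda^\top q(\hat\pi)&\ge\mu V(\hat\pi)-\mathbb E^{\hat\pi}F_\lambda(W)\\&\ge\mu V(\pi^\circ)-\alpha\lambda^\top q(\pi^\circ)\ \ge\ \mu V_0-\lambda^\top\delta.\end{aligned}\tag{4}$$

That is, $\mathcal L(\hat\pi,\mu,\lambda)\ge0$.

The dual steps run the ellipsoid method on the polyhedron

$$\{(\mu,\lambda)\ge0:\ \mathcal L(\pi,\mu,\lambda)\le-1\text{ for all deterministic }\pi\}.$$

Its inequalities have polynomial bit length, since $T$ is given in unary. At each nonnegative query point, compute $\hat\pi$. If $\mathcal L(\hat\pi,\mu,\lambda)<0$, stop without answering "feasible", which is permitted by (4). Otherwise, use the violated inequality of $\hat\pi$ as a cut.

If the algorithm never stops in this way, the ellipsoid method declares emptiness after polynomially many queries of polynomial bit length [24, Chapter 6]. The same run is valid for the polyhedron defined by nonnegativity and the generated cuts alone. That polyhedron is therefore empty too.

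By Farkas' lemma, some convex combination of the generated policies has $V\ge V_0$ and $q_i\le\delta_i$ for all $i$. Find it by linear programming, and return the policy that draws one of its components at time zero. ∎

In particular, conservatism $\lceil m/\log_2n\rceil$ is attainable in polynomial time, whatever the horizon. Together with (2) and Corollary 1, this shows that unless P = NP, the best polynomial-time conservatism is $\min\{m,T\}$, up to an arbitrarily small loss in the exponent.

## VI. The Trade-off Between Time and Conservatism

Theorem 1 does not exclude a polynomial-time factor such as $T/\log T$. A stronger assumption excludes it and determines the order of both exponents in Theorem 2.

The randomized Exponential Time Hypothesis states that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{c_0N})$. By sparsification [25] and the linear-size reduction of [22], the same then holds for our systems, with another constant.

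We use a second audit. It is exponentially large, but it has constant length and constant soundness.

**Lemma 5.** There is an absolute integer constant $c_1$ with the following property. Take integers $k\ge1$ and $L\ge2$, and a system in which $k$ divides $N$. In time

$$2^{O(N/k)}(NL)^{O(k^2)},$$

one can build an audit of length 3 with $k2^{\Theta(N/k)}$ labels. It is $c_1k$-complete if the system is solvable, and $(L,1/(2c_1))$-sound otherwise. All implied constants are absolute.

*Proof.* See Appendix D. ∎

**Theorem 3.** Assume the randomized Exponential Time Hypothesis. There is a constant $c>0$ for which the following hold.

(i) For fixed positive integers $T,\alpha$ with $T/\alpha\ge1/c$, no $\alpha$-conservative algorithm for horizon $T$ runs in time $O(n^{cT/\alpha})$.

(ii) Let $\alpha(m)$ be a nondecreasing, polynomial-time computable sequence of positive integers with $\alpha(m)=o(m/\log m)$. No $\alpha(m)$-conservative algorithm runs in time $2^{cm/\alpha(m)}n^{O(1)}$.

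*Proof.* All rewards and the target $V_0$ are zero in both reductions.

For (i), set $L=\lfloor T/(40c_1)\rfloor$ and $k=\lfloor L/(3c_1\alpha)\rfloor$. If $c$ is small, then $k\ge1$ and $k=\Theta(T/\alpha)$. Take the audit of Lemma 5, and apply Lemma 1 with $m=|\mathcal C|$, $d=1$, $\Gamma$ a bijection, $M=L$ and $\eta=1/2$. For large $N$ we have $L\le m/2$. Thus $\beta'\ge1/(4c_1)$, and the horizon $T$ is long enough.

Set every tolerance to $\delta=L/(3m)$. A solvable system gives risks at most $c_1k/m\le\delta/\alpha$. An unsolvable system forces average risk at least $L/(2m)>\delta$.

Since $T$ and $\alpha$ are fixed, the input length is $2^{O(N/k)}\operatorname{poly}(N)$. The proposed algorithm would therefore decide the system in time $2^{O(cN)}\operatorname{poly}(N)$. This is impossible for small $c$.

For (ii), suppose the running time is $O(2^{cm/\alpha(m)}n^a)$, and fix $k$ large in terms of $a$. Use Lemma 5 with $L=m$, where $m$ is chosen below. Put $d=\lceil\log_2|\mathcal C|\rceil+2$. For large $N$, we have $c_1kd\le c_2N$ with an absolute constant $c_2$.

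Let $m$ be the least integer with $m/\alpha(m)\ge5c_2N$. Monotonicity of $\alpha$ gives $m/\alpha(m)\le5c_2N+1$. The growth assumption then gives $\log m=o(N)$.

Choose all entries of $\Gamma$ independently and uniformly in $\mathbb Z_m$. The probability that some $m$ labels have fewer than $m/2$ images is at most

$$|\mathcal C|^m\,2^m\,2^{-dm}\le2^{-m}.$$

Outside this event, apply Lemma 1 with $M=\lfloor m/2\rfloor$, $\eta=1/2$ and $T=O(md)$. Set every tolerance to $1/5$. A solvable system gives risks at most $c_2N/m\le1/(5\alpha(m))$. An unsolvable system forces average risk at least $M/(2m)>1/5$.

The input length is $2^{O(N/k)+o(N)}$. The system would thus be decided in time

$$2^{(5c_2c+O((a+1)/k)+o(1))N},$$

which is impossible for small $c$ and large $k$. ∎

Under this hypothesis, polynomial time can improve the factor $T+1$ by any fixed constant, but cannot guarantee a factor $\alpha(T)=o(T)$. Note that the tolerances in part (i) shrink with the instance, whereas those in Corollary 1 and in part (ii) are constant.

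## VII. Conclusions

We have studied the conservatism needed to handle many trajectory chance constraints efficiently in finite MDPs. Unless P = NP, no polynomial-time method improves the factor $T+1$ of [1] by a power of the horizon. This holds even when the model is known and a deterministic stationary policy is safe for all time. More computation does reduce conservatism, and Theorems 2 and 3 determine the rate, in the ranges stated there, under the randomized Exponential Time Hypothesis.

These are worst-case results. The hard instances use many unsafe sets, random transitions and no geometric structure. Our proofs do not decide whether the same barrier holds for deterministic dynamics, or for obstacles in a low-dimensional space.

## Appendix

### A. Proof of Lemma 1

The initial state contains a uniform shift $\sigma\in\mathbb Z_m$, which never changes. The other component of the state is either a state of the audit or one of $m$ alarms. The $i$-th unsafe set consists of alarm $i$, paired with any shift.

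The MDP runs the audit repeatedly, with the following transitions out of its terminal states.

- From accept, it restarts the audit.
- From a label $c$, it draws $j\in\{1,\dots,d\}$ uniformly and moves to alarm $\Gamma(c,j)+\sigma$.
- From reject, it moves to a uniform alarm.

From an alarm, it restarts the audit. Each round takes at most $\ell+2$ steps.

For (i), use the policy given by completeness in every round. All alarms that it can reach lie in $A+\sigma$, for a fixed set $A$ of at most $Kd$ elements. Each alarm belongs to this translate with probability at most $Kd/m$.

For (ii), condition on the history at the start of a round, and let $W$ be the set of alarms already visited. Suppose $|W|<M$. By the assumption on $\Gamma$, the set

$$\mathcal D=\{c:\ \Gamma(c,j)+\sigma\in W\text{ for all }j\}$$

has fewer than $L$ elements. It is fixed before the round begins, so soundness applies.

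A label outside $\mathcal D$ produces a new alarm with probability at least $1/d$. A rejection does so with probability at least $1-M/m$. Thus the round enlarges $W$ with conditional probability at least $\beta'$.

The expected number of rounds until $|W|=M$ is therefore at most $M/\beta'$. By Markov's inequality, $M$ alarms are visited by time $T$ with probability at least $1-\eta$. Finally, $\sum_iq_i(\pi)$ is the expected number of alarms visited by that time. ∎

### B. Proof of Lemma 2

Let $g=\lfloor p/(2Nb)\rfloor$. Since $|\mathcal D|<g^b$, some nonzero polynomial $Q\in\mathbb F_p[X_1,\dots,X_b]$, of degree less than $g$ in each variable, vanishes on $\mathcal D$.

If $z$ is popular, the polynomial

$$Q\big(f_z(Y),f_z(\zeta Y),\dots,f_z(\zeta^{b-1}Y)\big)$$

has at least $p/2$ roots. Its degree is less than $bgN\le p/2$, so it is zero.

Let $\theta$ satisfy $\theta^{p-1}=\zeta$ in an algebraic closure of $\mathbb F_p$. Then $\theta^{p^j}=\zeta^j\theta$ for every $j$. Consequently, $\theta$ has degree $p-1$ over $\mathbb F_p$, and $f_z(\zeta^j\theta)=f_z(\theta)^{p^j}$. For popular $z$, the element $f_z(\theta)$ is therefore a root of

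$$Q^*(X)=Q\big(X,X^p,\dots,X^{p^{b-1}}\big).$$

Since $g\le p$, distinct monomials of $Q$ give distinct powers of $X$. Hence $Q^*$ is nonzero and has degree less than $p^b=m$. The map $z\mapsto f_z(\theta)$ is injective, because $N\le p-1$. This proves the bound. ∎

### C. Proof of Lemma 4

For $\alpha\le2$, use $W$ itself as the summary and set $F_\lambda(W)=\lambda(W)$. Otherwise, let $g=\lfloor(\alpha-1)/2\rfloor\ge\alpha/4$.

Discard the indices with $\lambda_i=0$, and assign each remaining index the level $\lfloor\log_2\lambda_i\rfloor$. Divide each level into groups of size $g$, with at most one smaller group.

Set $F_\lambda(\emptyset)=0$. For nonempty $W$, let $\tau$ be its highest level. Call the levels from $\tau-\lceil\log_2m\rceil$ to $\tau$ *active*, together with their groups. Define

$$F_\lambda(W)=2^\tau+\sum_{G\text{ active},\ G\cap W\ne\emptyset}\lambda(G).$$

An element of $W$ at an inactive level has weight less than $2^\tau/m$. Hence $F_\lambda(W)\ge\lambda(W)$. Conversely, $2^\tau\le\lambda(W)$, and every group that meets $W$ satisfies $\lambda(G)\le2g\lambda(G\cap W)$. Hence $F_\lambda(W)\le(1+2g)\lambda(W)\le\alpha\lambda(W)$.

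The summary consists of $\tau$ and the active groups that meet $W$. There are at most $m$ choices of $\tau$, and at most $m/g+\lceil\log_2m\rceil+1$ active groups. This gives the stated count. As $W$ grows, $\tau$ never decreases, so a level that falls below the active range is never needed again. The summary can thus be updated without knowing $W$. ∎

### D. Proof of Lemma 5

We use the following property of algebraic geometry codes [19, Section 2]. There are a finite field $\mathbb F$ of odd characteristic and an integer $c_1$ such that, for every $k$, there are linear codes $\mathcal U,\mathcal U'\subset\mathbb F^K$ with $K\le c_1k$ and three properties.

- The projection of $\mathcal U$ on its first $k$ coordinates is onto.
- The coordinatewise product of two words of $\mathcal U$ lies in $\mathcal U'$.
- Every nonzero word of $\mathcal U'$ has at least $K/c_1$ nonzero coordinates.

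Exhaustive search finds such codes in time $2^{O(k^2)}$. Let $\operatorname{enc}:\mathbb F^k\to\mathcal U$ be a linear right inverse of the projection, and put $o=\operatorname{enc}(1,\dots,1)$.

Let $\mathbb K$ be the smallest extension of $\mathbb F$ with at least $2NL^K$ elements. Extend the codes and $\operatorname{enc}$ linearly to $\mathbb K$, and denote the extended codes by $\mathcal U_{\mathbb K}$ and $\mathcal U'_{\mathbb K}$. This preserves the three properties.

**The audit.** Arrange the unknowns as a matrix $(z_{a,i})$ with $N/k$ rows and $k$ columns. Number the equations $e_1,e_2,\dots$. For $\xi\in\mathbb K$, define vectors $\kappa_a\in\mathbb K^k$ and a scalar $\nu$ by

$$\sum_t\xi^t\big(e_t(z)-1\big)=\sum_{a,i}\kappa_{a,i}z_{a,i}-\nu.$$

The labels are the pairs $(j,x)$ with $1\le j\le K$ and $x\in\mathbb F^{N/k}$. For a label, put

$$H_j(x)=\Big(\sum_a\xi^ax_a,\ \ \sum_a\xi^ax_a(x_a-o_j),\ \ \sum_a\operatorname{enc}(\kappa_a)_jx_a\Big).$$

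Call $(w,w',w'')\in\mathcal U_{\mathbb K}\times\mathcal U'_{\mathbb K}\times\mathcal U'_{\mathbb K}$ *admissible* if $w'_i=0$ for $i\le k$ and $\sum_{i\le k}w''_i=\nu$. Such triples exist: take $w=w'=0$, and let $w''$ be the product of $o$ and $\operatorname{enc}(\nu,0,\dots,0)$.

The audit has three steps.

1. The environment draws $\xi\in\mathbb K$ uniformly.
2. The agent chooses an admissible triple, and the environment then draws $j$ uniformly.
3. The agent chooses $x$. The audit ends at the label $(j,x)$ if $H_j(x)=(w_j,w'_j,w''_j)$, and rejects otherwise.

There are $O(K|\mathbb K|^{3K+1})$ nonterminal states and $K|\mathbb F|^{N/k}$ labels. This gives the stated size and construction time.

**Completeness.** Encode each row of a solution, and let $x^1,\dots,x^K$ be the columns of the resulting matrix. The three words formed by $(H_j(x^j))_{j\le K}$ make up an admissible triple. The agent chooses this triple and then $x^j$. It is never rejected, and it reaches only $K$ labels.

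**Soundness.** Suppose there is no solution, and fix $\mathcal D$ with $|\mathcal D|<L$. A *selection* is a set $J$ of more than $K-K/c_1$ positions, together with one label $(j,x^j)\in\mathcal D$ for each $j\in J$. There are at most $L^K$ selections.

Call $\xi$ *bad* for a selection if some admissible triple agrees with $H_j(x^j)$ at every $j\in J$. We show that each selection has at most $N$ bad values.

First suppose that some row $(x^j_a)_{j\in J}$ is not the restriction of a word of $\mathcal U$. Choose a linear functional that vanishes on all such restrictions but not on this row. Apply it to the first components of the $H_j(x^j)$. The result is a nonzero polynomial in $\xi$, of degree at most $N$, that vanishes at every bad value.

Otherwise, extend each row to a word of $\mathcal U$, independently of $\xi$. This defines $x^j$ for all $j$. Let $z$ be the matrix formed by the first $k$ columns. The second and third components of $(H_j(x^j))_{j\le K}$ are words of $\mathcal U'_{\mathbb K}$. At a bad value they agree with $w',w''$ on $J$, so the distance property makes them equal to $w',w''$. Admissibility then gives

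$$\sum_a\xi^az_{a,i}(z_{a,i}-1)=0\quad(i\le k),\qquad\sum_t\xi^t\big(e_t(z)-1\big)=0.$$

Since $z$ is not a 0/1 solution, one of these polynomials in $\xi$ is nonzero. Its degree is at most $N$, which proves the bound.

Hence, with probability at least $1-NL^K/|\mathbb K|\ge1/2$, the drawn $\xi$ is bad for no selection. In that case, every admissible triple has at least $K/c_1$ positions at which no label of $\mathcal D$ passes the check. The audit thus reaches reject or a label outside $\mathcal D$ with probability at least $1/(2c_1)$. ∎

## References

[1] S. Paternain, M. Calvo-Fullana, L. F. O. Chamon and A. Ribeiro, "Safe policies for reinforcement learning via primal-dual methods," arXiv:1911.09101, 2019.

[2] W. Chen, D. Subramanian and S. Paternain, "Probabilistic constraint for safety-critical reinforcement learning," arXiv:2306.17279, 2023.

[3] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter and J. Lygeros, "Computing optimal joint chance constrained control policies," arXiv:2312.10495, 2023.

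[4] N. Schmid, J. Miller, T. Zeller, M. Fochesato, T. Sutter and J. Lygeros, "Joint chance constrained safe-optimal control," arXiv:2606.30829, 2026.

[5] F. Cordiano, K. He and B. De Schutter, "Learning-based stochastic optimal control with infinite-horizon probabilistic constraints," arXiv:2608.01151, 2026.

[6] K. Etessami, M. Kwiatkowska, M. Y. Vardi and M. Yannakakis, "Multi-objective model checking of Markov decision processes," *Logical Methods in Computer Science*, 2008.

[7] P. Mestres et al., "Towards probabilistically safe reinforcement learning: Theory and deployment on humanoid and aerial robots," arXiv:2611.19616, 2026.

[8] M. Randour, J.-F. Raskin and O. Sankur, "Percentile queries in multi-dimensional Markov decision processes," arXiv:1410.4801, 2014.

[9] R. Hassin, J. Monnot and D. Segev, "Approximation algorithms and hardness results for labeled connectivity problems," *J. Combinatorial Optimization*, 2007.

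[10] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, "Minimum propositional proof length is NP-hard to linearly approximate," *J. Symbolic Logic*, 2001.

[11] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, 2004.

[12] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," *FOCS*, 1999.

[13] M. Charikar, Y. Naamad and A. Wirth, "On approximating target set selection," *APPROX/RANDOM*, 2016.

[14] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," *J. Computer and System Sciences*, 2013.

[15] R. C. Merkle, "A digital signature based on a conventional encryption function," *CRYPTO*, 1987.

[16] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy," *IEEE Trans. Information Theory*, 2008.

[17] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 2009.

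[18] S. Ames, C. Hazay, Y. Ishai and M. Venkitasubramaniam, "Ligero: Lightweight sublinear arguments without a trusted setup," *CCS*, 2017.

[19] A. Rubinstein, "Hardness of approximate nearest neighbor search," *STOC*, 2018.

[20] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, 2002.

[21] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

[22] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[23] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, 2021.

[24] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[25] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, 2001.
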